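# Randomized Sinkhorn: how small can the regularization be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Sinkhorn estimates entropy-regularized optimal transport (OT) in constant memory, by running Sinkhorn's algorithm on a fresh batch of $n$ samples at every step. We determine its accuracy when the regularization $\varepsilon$ is small. For arbitrary marginals in dimension $d$, its worst-case stationary error in the dual objective is of exact order $\min(1,1/(n\varepsilon^{k}))$. Here $k=d$ for L-Lipschitz costs, $k=d/2$ for semiconcave costs, and $k>1$. Resampling therefore beats every single-batch estimator when $\varepsilon\gg n^{-1/(2k)}$. When $\varepsilon\lesssim n^{-1/k}$, it loses consistency, although Sinkhorn on a single batch does not. The failure occurs already for the squared Euclidean cost and a fixed pair of distributions, carried by a circular arc and two points.

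&nbsp;

Regularized OT is usually computed by drawing one batch from each distribution and running Sinkhorn's algorithm on the two batches (Cuturi, 2013). When data arrive as a stream, one can instead keep the potentials and replace the batches at every step. Mensch and Peyré (2020) introduced this *randomized Sinkhorn* algorithm on the way to online Sinkhorn. Unlike the latter, it runs in constant memory. They proved that its iterates converge in law, and observed that it performs about as well as Sinkhorn on one batch of the same size.

In practice $\varepsilon$ is taken small, and the available guarantees are exponential in $1/\varepsilon$. For a single batch this is harmless, since its error vanishes as $n\to\infty$ uniformly in $\varepsilon\ge0$. Randomized Sinkhorn sees many more samples, so one expects at least as much from it. We ask whether this is true: *can the regularization be lowered freely once the batches are resampled?* It cannot, and we locate the threshold.

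**Contributions.**

- We bound the error of randomized Sinkhorn for every continuous cost and all marginals, in terms of a covering number of the cost (Proposition 1). The bound decays like $1/n$. For Lipschitz costs in finite dimension it is polynomial in $1/\varepsilon$.
- We prove a matching lower bound (Proposition 2). As $\varepsilon\to0$, the algorithm is uniformly consistent if and only if $n\varepsilon^k\to\infty$.
- We give a fixed quadratic problem in $\mathbb R^3$ on which the stationary potentials stay away from the optimal ones as $n\to\infty$ (Proposition 3).

**Notations.** We write $\langle f,\alpha\rangle=\int f\,d\alpha$, $\|f\|_{\rm var}=\max f-\min f$ and $r_\pm=\max(\pm r,0)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the dimension.

## 1 Related work

**Stochastic Sinkhorn iterations.** For online Sinkhorn with a fixed batch size, Mensch and Peyré (2020) bound the error in variation norm by $A/\sqrt n$, with $A$ exponential in $1/\varepsilon$. Wang, Poon and Shardlow (2023) revise the rates for growing batches. Both analyses rest on the contraction of the soft $C$-transform, which degenerates as $\varepsilon\to0$. Our upper bound concerns the dual objective and uses no contraction. Our lower bounds also hold in variation norm.

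**Small regularization.** Exact Sinkhorn iterations have dual error $O(1/(\varepsilon t))$ (Dvurechensky et al., 2018), and Proposition 1 extends this rate to resampled iterations. Berman (2020) and Wang (2026) describe the deterministic dynamics as $\varepsilon\to0$. For a single batch, statistical bounds polynomial in $1/\varepsilon$ and adapted to the simpler marginal are due to Stromme (2023) and Groppe and Hundrieser (2024). They concern the empirical optimizer, and do not control the errors that accumulate over resampled steps.

**Tools.** The upper bound uses a leave-one-out argument in the style of Efron (1965). The quantity in Lemma 1 is a variant of the total sensitivity of Langberg and Schulman (2010). The exponent $d/2$ comes from Minty's change of variables, used in OT by McCann, Pass and Warren (2012) and by Carlier, Pegon and Tamanini (2023). At $\varepsilon=0$, the iteration has the form of the recursion in the random assignment problem (Aldous, 2001). That recursion lives on a tree, whereas our lower bounds exploit correlations between nearby points.

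## 2 Background: Sinkhorn iterations on fresh batches

**Regularized OT.** Let $\mathcal X$ be a compact metric space, $C$ a continuous symmetric cost, and $\alpha,\beta$ probability measures on $\mathcal X$. Let $\mathcal W$ be the minimum of $\langle C,\pi\rangle+\varepsilon\,{\rm KL}(\pi|\alpha\otimes\beta)$ over couplings $\pi$. The soft $C$-transform is
$$T_\mu h=-\varepsilon\log\int e^{(h(x)-C(x,\cdot))/\varepsilon}d\mu(x).$$
For $\varepsilon=0$ it is the minimum of $C(x,\cdot)-h(x)$ over $x\in\operatorname{supp}\mu$. The semi-dual objective
$$F(f)=\langle f,\alpha\rangle+\langle T_\alpha f,\beta\rangle$$
is concave. Its maximum is $\mathcal W$, and is attained at a potential $f^\star$ which is itself a transform. For $\varepsilon>0$, the gradient of $F$ at $f$ is $\alpha$ minus the first marginal of $\pi_f=e^{(f\oplus T_\alpha f-C)/\varepsilon}\,\alpha\otimes\beta$. We measure errors by
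$$\mathcal E(f)=\mathcal W-F(f),\qquad 0\le\mathcal E(f)\le\|f-f^\star\|_{\rm var}.$$

**Randomized Sinkhorn.** Let $X_t$ and $Y_t$ be independent batches of $n$ i.i.d. points from $\alpha$ and $\beta$, with empirical measures $\hat\alpha_t$ and $\hat\beta_t$. The algorithm is
$$g_t=T_{\hat\alpha_t}f_t,\qquad f_{t+1}=T_{\hat\beta_t}g_t.\tag{1}$$
It stores $O(n)$ points and evaluates $O(n^2)$ costs per step.

Modulo constants, transforms lie in a compact set of functions, on which (1) is a Feller chain. It thus has an invariant law for every $\varepsilon\ge0$. We write $f_\infty$ for a random potential with any such law. For $\varepsilon>0$ and a Lipschitz cost, this law is unique and is the limit law of $f_t$ (Mensch and Peyré, 2020, Proposition 1).

We use two invariances. Adding $\varphi(x)+\varphi(y)$ to the cost shifts all potentials by $\varphi$ and leaves errors unchanged. Multiplying $C$ and $\varepsilon$ by a constant multiplies potentials and errors by that constant.

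## 3 Convergence analysis

### 3.1 A bound for arbitrary marginals

We first normalize the cost.

**Assumption 1.** $\max C-\min C\le1$.

Call a set of pairs an *$r$-cell* if any two of its elements $(x,y)$, $(x',y')$ satisfy
$$C(x',y)+C(x,y')-C(x,y)-C(x',y')\le r.\tag{2}$$
Let $\mathcal N(r)$ be the least number of $r$-cells that cover $\operatorname{supp}\alpha\times\operatorname{supp}\beta$. It is finite for $r>0$. Set
$$\mathcal D(\varepsilon)=\mathcal N(\varepsilon)+\frac1\varepsilon\int_\varepsilon^3\mathcal N(r)\,dr.$$

**Proposition 1.** *There is a universal constant $A$ such that, under Assumption 1, for all $\varepsilon\in(0,1]$, $n,t\ge1$ and $\|f_0\|_{\rm var}\le1$,*
$$\frac1t\sum_{j<t}\mathbb E\,\mathcal E(f_j)\le A\Big(\frac{\mathcal D(\varepsilon)}n+\frac1{\varepsilon t}\Big),\qquad \mathbb E\,\mathcal E(f_\infty)\le A\,\frac{\mathcal D(\varepsilon)}n.$$
*The first bound also holds for the absolute bias of the estimator $\frac1t\sum_{j<t}(\langle f_j,\hat\alpha_j\rangle+\langle g_j,\hat\beta_j\rangle)$ of $\mathcal W$.*

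The proof is in §A.2. We now evaluate the bound for two classes of costs.

**Assumption 2.** $\mathcal X$ lies in the unit ball of $\mathbb R^d$, and one of the following holds.

- *Lipschitz case, $k=d$.* For all $x,x',y$, $|C(x',y)-C(x,y)|\le|x'-x|$.
- *Semiconcave case, $k=d/2$.* For all $x,y$ there is a vector $v$ with $|v|\le1$ such that $C(x',y)\le C(x,y)+v\cdot(x'-x)+\frac12|x'-x|^2$ for all $x'$.

Up to scaling, the second case covers every $C^2$ cost, including the squared Euclidean one. In both cases,
$$\mathcal N(r)\lesssim r^{-k}\qquad(0<r\le3).\tag{3}$$
Indeed, in the first case the left side of (2) is at most $2|x-x'|$, so it suffices to group pairs by the position of $x$. In the second it is at most
$$(x-x')\cdot\big((x-v)-(x'-v')\big)\le\tfrac14\,|(2x-v)-(2x'-v')|^2,$$
so it suffices to group pairs by the position of $2x-v$, at scale $\sqrt r$.

### 3.2 The exact rate

For $k>1$, (3) gives $\mathcal D(\varepsilon)\lesssim\varepsilon^{-k}$. The resulting bound cannot be improved.

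**Proposition 2.** *Fix $d$ and one case of Assumption 2, with $k>1$. There are $c_0,n_0>0$ such that, for all $n\ge n_0$ and $0\le\varepsilon\le c_0/\log n$,*
$$\sup_{\mathcal X,C,\alpha,\beta}\mathbb E\,\mathcal E(f_\infty)\asymp\min\Big(1,\frac1{n\varepsilon^k}\Big).$$
*The supremum is over problems satisfying Assumptions 1 and 2.*

The proof is in §A.4. In the semiconcave case, the extremal problem is a reparametrization of the squared Euclidean cost on a $d$-dimensional spherical cap and two points.

### 3.3 A fixed problem on which resampling fails

The problems in Proposition 2 depend on $n$ and $\varepsilon$. Inconsistency does not require this. In $\mathbb R^3$, let $o=0$ and $z=(0,0,\sqrt2)$. Let $\sigma$ be uniform on the arc $\mathcal S=\{(\cos u,\sin u,0):0\le u\le1\}$, and set
$$\begin{aligned}\alpha&=\lambda\kappa\,\sigma+(\tfrac12-\lambda\kappa)\,\delta_o+\tfrac12\,\delta_z,\\ \beta&=\kappa\,\sigma+(\tfrac12-\kappa+\theta\kappa)\,\delta_o+(\tfrac12-\theta\kappa)\,\delta_z.\end{aligned}\tag{4}$$

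**Proposition 3.** *Let $C(x,y)=\frac12|x-y|^2$. There are constants $\lambda,\theta,\kappa\in(0,\frac18]$ such that, for every sequence $\varepsilon_n\ge0$ with $\varepsilon_nn^2\log n\to0$, with probability tending to one,*
$$\mathcal E(f_\infty)\ge\theta\kappa/5\qquad\text{and}\qquad\|f_\infty-f^\star\|_{\rm var}\ge1/4.$$

The proof is in §A.5. Informally, the source samples on the arc compete with $o$ for the target mass on the arc. They should receive a fraction $\lambda$ of it, and to first order in $\lambda$ they do. At second order, two samples of the same batch may claim the same region, which removes $\frac34\lambda^2$. A sample of the previous batch enlarges the claims of the present one, which adds at least $\frac56\lambda^2$.

These two effects do not cancel. The algorithm therefore behaves as if $\mathcal S\cup\{o\}$ had a surplus of source mass, whereas it has a deficit. The resulting drift accumulates until the potentials are wrong by a constant.

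### 3.4 Comparison with a single batch

We record two elementary facts, proved in §A.6.

**Proposition 4.** *(i) Let $C$ be $L$-Lipschitz in each variable, and let $\hat f=T_{\hat\beta}\hat g$ be the optimal potential for one pair of batches. For every $\varepsilon\ge0$, $\mathcal E(\hat f)\le2L\,(W_1(\alpha,\hat\alpha)+W_1(\beta,\hat\beta))$.*

*(ii) For large $n$ and $\varepsilon\le1/(20\log n)$, every estimator based on one pair of batches has worst-case expected error $\gtrsim n^{-1/2}$.*

The worst-case errors thus compare as follows, for $k>1$ and $\varepsilon\le c_0/\log n$.

| Regularization | Randomized Sinkhorn | Sinkhorn on one batch |
|---|---|---|
| $\varepsilon\gg n^{-1/(2k)}$ | $o(n^{-1/2})$ | $\gtrsim n^{-1/2}$ |
| $\varepsilon\gg n^{-1/k}$ | tends to $0$ | tends to $0$ |
| $\varepsilon\lesssim n^{-1/k}$ | bounded away from $0$ | tends to $0$ |

## 4 Conclusion

In the worst case, the stationary error of randomized Sinkhorn is the number of $\varepsilon$-cells divided by the batch size. Resampling helps when there are many samples per cell, and can be inconsistent when there are few. Our results have three limits. The rate is shown to be sharp only for $k>1$. For the squared Euclidean cost, the two bounds match in the dimension of the support, and the lower bound uses two more ambient dimensions. Finally, our counterexamples have singular marginals, and say nothing about smooth positive densities.

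## A Proofs

We begin with two lemmas, one for the upper bound and one for the lower bounds.

### A.1 Useful lemmas

The first lemma bounds the total influence that the points of a batch can have on a transform.

**Lemma 1.** *Under Assumption 1, let $\varepsilon\in(0,1]$, $\|f\|_{\rm var}\le1$ and $x_0,\dots,x_n\in\operatorname{supp}\alpha$, with $n\ge1$. Set*
$$P_i(y)=\frac{e^{(f(x_i)-C(x_i,y))/\varepsilon}}{\sum_{j=0}^ne^{(f(x_j)-C(x_j,y))/\varepsilon}},\qquad\ell_i=\max_{y\in\operatorname{supp}\beta}P_i(y),\qquad\omega_i=-\log(1-\ell_i).$$
*Then $\sum_i\omega_i\le6\mathcal D(\varepsilon)$.*

*Proof.* Let $y_i$ attain $\ell_i$. If $(x_i,y_i)$ and $(x_j,y_j)$ lie in one $r$-cell, (2) gives
$$\ell_i\ell_j\le e^{r/\varepsilon}P_j(y_i)P_i(y_j).\tag{5}$$
Let $I$ index the pairs in one $\varepsilon$-cell. Sum (5) over $i,j\in I$, using $P_i(y_j)\le\ell_i$ and $\sum_jP_j(y_i)\le1$. This gives $(\sum_I\ell_i)^2\le e\sum_I\ell_i$, so $\sum_I\ell_i\le e$. Since $\min(\omega_i,1)\le2\ell_i$, we get $\sum_i\min(\omega_i,1)\le2e\,\mathcal N(\varepsilon)$.

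Next let $i\ne j$ satisfy $\omega_i,\omega_j>\tau\ge1$. As $P_j(y_i)\le1-\ell_i$,
$$\frac{\ell_i\ell_j}{P_j(y_i)P_i(y_j)}>(e^\tau-1)^2\ge e^\tau.$$
By (5), the two pairs cannot share an $\varepsilon\tau$-cell. So at most $\mathcal N(\varepsilon\tau)$ indices have $\omega_i>\tau$. Finally, $\omega_i\le\log(1+e^{2/\varepsilon})\le3/\varepsilon$. Integrating the count over $\tau\in[1,3/\varepsilon]$ concludes. ∎

The second lemma concerns two unregularized steps on the line. Given $X_1,X_2,Y_0,Y_1\subset\mathbb R$, set $G_0=0$ and
$$\Phi_j(x)=\inf_{y\in Y_{j-1}}\big[(x-y)^2+G_{j-1}(y)\big],\qquad G_j(y)=\sup_{x\in X_j}\big[\Phi_j(x)-(x-y)^2\big]_+,\tag{6}$$
with $G_j=0$ if $X_j$ is empty. The function $G_2$ increases with the sets $X_j$ and decreases with the sets $Y_j$.

**Lemma 2.** *There are $\lambda,\theta\in(0,\frac18]$ and $B<\infty$ with the following property. Let $X_1,X_2$ be Poisson processes of intensity $\lambda$ on $[-B,B]$, and $Y_0,Y_1$ Poisson processes of intensity $1$ on $\mathbb R$, all independent. Then $\mathbb P(G_2(0)>0)\ge\lambda+4\theta$.*

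*Proof.* Let $q(\lambda)$ be this probability for $B=\infty$. By monotone convergence, it suffices to show that $q(\lambda)>\lambda$ for small $\lambda$. We have $q(\lambda)=\mathbb E[1-e^{-\lambda\Lambda}]$, where $\Lambda$ is the length of $\{x:x^2<\Phi_2(x)\}$.

Write $\Lambda_\emptyset$ and $\Lambda_w$ for this length when $X_1=\emptyset$ and when $X_1=\{w\}$. The first is the length of the Voronoi cell of $0$ in $Y_1\cup\{0\}$, which is the average of two independent standard exponentials. So $\mathbb E\Lambda_\emptyset=1$ and $\mathbb E\Lambda_\emptyset^2=3/2$. Considering the event that $X_1$ has exactly one point in $[-b,b]$, monotonicity gives
$$q(\lambda)\ge\lambda-\tfrac34\lambda^2+\lambda e^{-2b\lambda}\int_{-b}^b\mathbb E\big[e^{-\lambda\Lambda_\emptyset}-e^{-\lambda\Lambda_w}\big]dw.$$
By Fatou's lemma, and then letting $b\to\infty$,
$$\liminf_{\lambda\to0}\frac{q(\lambda)-\lambda}{\lambda^2}\ge J-\frac34,\qquad J=\int_{\mathbb R}\mathbb E[\Lambda_w-\Lambda_\emptyset]\,dw.$$

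To compute $J$, translate $w$ to the origin. Then $G_1(y)=(R^2-y^2)_+$, where $R={\rm dist}(0,Y_0)$ has density $2e^{-2R}$. Given $R$, we have $\mathbb P(\Phi_2(x)>r^2)=e^{-v}$, where $v$ is the length of
$$\{y:\max(y^2,R^2)\le(s+u)y-su\},\qquad s=x-r,\quad u=x+r.$$
Since $2\,dx\,dr=ds\,du$, Fubini's theorem gives $J=\mathbb E\iint_{s<u}(e^{-v}-e^{-(u-s)})\,ds\,du$. Rescale lengths by $R$ and use $\int_0^\infty2R^2e^{-R(2+v)}dR=4(2+v)^{-3}$. This yields
$$J=4\iint_{s<u}\big[(2+v)^{-3}-(2+u-s)^{-3}\big]ds\,du,$$
with $v$ now computed for $R=1$. There are three cases.

- If neither $s$ nor $u$ is in $(-1,1)$, then $v=u-s$ and the integrand vanishes.
- If both are, then $v=0$, and this region contributes $\frac14-\frac18$ to the integral.
- If $-1<s<1<u$, then $v=(u^2-1)/(s+u)$. The region $s<-1<u<1$ is symmetric.

In the third case, the subtracted term integrates to $\frac18$. The image of $ds\,du$ under $v$ has density $v^{-2}\int_{\max(1,v-1)}^{v+1}(u^2-1)\,du$. This equals $1+v/3$ for $v\le2$, and $2-4/(3v^2)\ge5/3$ for $v\ge2$. So the first term integrates to at least $\frac{11}{96}+\frac5{96}=\frac16$. Altogether,
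$$J\ge4\big[\tfrac18+2(\tfrac16-\tfrac18)\big]=\tfrac56>\tfrac34.\qquad∎$$

### A.2 Proof of Proposition 1

Let $\phi(r)=r-1-\log r\ge0$ and $\delta=6\mathcal D(\varepsilon)/n$. Fix a step $j$, write $f=f_j$ and $X_j=(x_1,\dots,x_n)$, and let $p=d\pi_f/d(\alpha\otimes\beta)$. Then
$$g_j=T_\alpha f-\varepsilon\log Z,\qquad Z(y)=\frac1n\sum_{i=1}^np(x_i,y),\qquad\mathbb E[Z\mid f]=1.$$
Likewise $f_{j+1}=T_\beta g_j-\varepsilon\log Z'$, with $\mathbb E[Z'\mid f,X_j]=1$.

**Leaving one point out.** Define
$$\rho(x)=\int\frac{n\,p(x,y)}{p(x,y)+nZ(y)}\,d\beta(y).$$
In the notation of Lemma 1 with $x_0=x$, the integrand is $nP_0(y)$, and $p/Z=nP_0/(1-P_0)$. Hence
$$T_\beta g_j=f-\varepsilon\log\int\frac pZ\,d\beta=f-\varepsilon(\log\rho+\omega),\qquad0\le\omega(x)\le\omega_0.$$
When $x_0\sim\alpha$, the $n+1$ points are exchangeable given $f$. Therefore
$$\mathbb E[\langle\rho,\alpha\rangle\mid f]=\frac n{n+1},\qquad\mathbb E\langle\omega,\alpha\rangle\le\delta.\tag{7}$$

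**The objective controls the noise.** Let $G(g)=\langle g,\beta\rangle+\langle T_\beta g,\alpha\rangle$. We have
$$G(g_j)-F(f)=-\varepsilon\langle\log Z,\beta\rangle-\varepsilon\langle\log\rho+\omega,\alpha\rangle.$$
By (7), its expectation is at least $\varepsilon\,\mathbb E[\langle\phi(Z),\beta\rangle+\langle\phi(\rho),\alpha\rangle]-\varepsilon\delta$. Condition (2) is symmetric in the two variables, so the same argument applies to $F(f_{j+1})-G(g_j)$. Adding the two bounds and dropping a nonnegative term,
$$S_j:=\mathbb E\big[\langle\phi(Z),\beta\rangle+\langle\phi(\rho)+\phi(Z'),\alpha\rangle\big]\le2\delta+\frac{\mathbb E[F(f_{j+1})-F(f_j)]}\varepsilon.\tag{8}$$

**The mean of $\rho$ approximates the marginal.** Let $\rho^\circ=\int p\,d\beta$, $\bar\rho=\mathbb E[\rho\mid f]$ and $\chi(y)=\int\frac{p^2}{p+n}\,d\alpha$. Jensen's inequality in $Z$ gives $\bar\rho\ge\rho^\circ-\int\frac{p^2}{p+n}\,d\beta$. Since $\langle\bar\rho,\alpha\rangle\le1=\langle\rho^\circ,\alpha\rangle$, it follows that $\|\bar\rho-\rho^\circ\|_{L^1(\alpha)}\le2\langle\chi,\beta\rangle$.

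To bound $\chi$, use $e^{-r}\ge1-r+\frac{r^2}{2(1+r)}$ for $r\ge0$:
$$\mathbb E[e^{-Z}\mid f]\ge\Big(1-\frac1n+\frac\chi{2n}\Big)^n\ge e^{-1}\Big(1-\frac1n+\frac\chi2\Big).$$
Comparing second derivatives shows that $e^{-r}-e^{-1}(2-r)\le\phi(r)$. Thus $\chi\le2e\,\mathbb E[\phi(Z)\mid f]+2/n$.

Let $h=f-f^\star-\langle f-f^\star,\alpha\rangle$, so that $|h|\le2$. Concavity of $F$ gives $\mathcal E(f)\le\langle h\rho^\circ,\alpha\rangle$. Hence
$$\mathbb E\,\mathcal E(f_j)\le\mathbb E\langle h\rho,\alpha\rangle+8eS_j+8/n.\tag{9}$$

**A second Lyapunov function.** Let $V_j=\frac12\mathbb E\operatorname{Var}_\alpha(f_j-f^\star)$ and $\Delta=f_{j+1}-f_j$. Then
$$\Delta/\varepsilon=-\log\rho-\log Z'-\omega=(1-\rho)+(1-Z')+\phi(\rho)+\phi(Z')-\omega.$$
As $h$ is centered and $Z'$ has conditional mean $1$,
$$\mathbb E\langle h\Delta,\alpha\rangle\le\varepsilon\big(-\mathbb E\langle h\rho,\alpha\rangle+2S_j+2\delta\big).$$

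We have $\|\Delta\|_{\rm var}\le2$ and $\langle e^{-\Delta/\varepsilon},\hat\alpha_j\rangle=1$, so $|\Delta|\le2$. With $\psi(r)=\min(r^2,|r|)$, this implies $\Delta^2\le2\varepsilon\psi(\Delta/\varepsilon)$. Moreover $\psi(r_1+r_2+r_3)\le9\sum_i\psi(r_i)$ and $\psi(\log r)\le e\,\phi(r)$. Hence
$$\tfrac12\mathbb E\langle\Delta^2,\alpha\rangle\le9\varepsilon(eS_j+\delta).$$
Now $V_{j+1}-V_j\le\mathbb E\langle h\Delta+\frac12\Delta^2,\alpha\rangle$. Combining these bounds with (9),
$$\mathbb E\,\mathcal E(f_j)\le\frac{V_j-V_{j+1}}\varepsilon+(2+17e)S_j+11\delta+\frac8n.$$
Sum over $j<t$ and use (8), $V_0\le2$ and $F(f_t)-F(f_0)\le2$. This gives the first bound. The second follows by starting from $f_\infty$ and letting $t\to\infty$. Finally,
$$\mathbb E\big[\langle f_j,\hat\alpha_j\rangle+\langle g_j,\hat\beta_j\rangle\big]=\mathcal W-\mathbb E\,\mathcal E(f_j)+\varepsilon\,\mathbb E\langle\phi(Z),\beta\rangle,$$
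and (8) controls the last term. ∎

### A.3 Hub problems

Both lower bounds use one family of problems. Fix $\lambda,\theta,B$ from Lemma 2. A *hub problem* has $\mathcal X=\mathcal S\sqcup\{o,z\}$, a probability $\sigma$ on $\mathcal S$, and marginals (4) with $\kappa\le\frac18$. Writing $\mathcal A=\mathcal S\cup\{o\}$, its cost is
$$C(z,z)=0,\qquad C(z,\cdot)=1\text{ and }C(o,\cdot)=0\text{ on }\mathcal A,\qquad C=c-1\text{ on }\mathcal S^2,$$
where $0\le c\le\frac12$. Throughout, $\varepsilon\le1/(20\log n)$. We track the height $H(f)=f(o)-f(z)$.

**Lemma 3.** *In a hub problem, $\mathcal E(f)\ge(H(f)+\frac12)_+\,\big(\beta(\mathcal A)-\alpha(\mathcal A)-2n^{-10}\big)$.*

*Proof.* Let $\varepsilon>0$ and $f^u=f-u\mathbf 1_{\mathcal A}$, for $0\le u\le H(f)+\frac12$. Then $\frac d{du}F(f^u)=\pi_{f^u}(\mathcal A\times\mathcal X)-\alpha(\mathcal A)$. Under $\pi_{f^u}$, given $y\in\mathcal A$, the probability that $x=z$ is at most
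$$\frac{\alpha(z)}{\alpha(o)}\,e^{-(1+H(f)-u)/\varepsilon}\le2n^{-10}.$$
Integrate in $u$ and use $F(f^u)\le\mathcal W$. The case $\varepsilon=0$ follows by continuity of $F$ in $\varepsilon$. ∎

Since $\beta(\mathcal A)-\alpha(\mathcal A)=\theta\kappa$, a good potential must have a negative height. We show that the algorithm drives the height up.

For $\varepsilon>0$, let $\gamma=e^{-1/\varepsilon}$ and $K=e^{-c/\varepsilon}-\gamma\ge0$. Define functions on $\mathcal S$ by $\bar b_0=1$ and
$$\frac1{\bar a_j(x)}=\frac{n\gamma}2+\sum_{y\in Y_{j-1}\cap\mathcal S}K(x,y)\bar b_{j-1}(y),\qquad\frac1{\bar b_j(y)}=1+\sum_{x\in X_j\cap\mathcal S}K(x,y)\bar a_j(x).\tag{10}$$
Sums over batches count multiplicities. Deleting points of $X_1$ or $X_2$ can only increase $\bar b_2$.

**Lemma 4.** *There is $\kappa_0\in(0,\frac18]$ with the following property. Consider hub problems indexed by $n\to\infty$, with $\kappa\le\kappa_0$ and $n\kappa\to\infty$. Suppose that, for large $n$, either $\varepsilon=0$ or*
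$$\mathbb E\langle1-\bar b_2,\sigma\rangle\ge\lambda+3\theta.\tag{11}$$
*Then $\mathbb P(H(f_\infty)\ge-\frac14)\to1$, and hence $\mathbb P(\mathcal E(f_\infty)\ge\theta\kappa/5)\to1$.*

*Proof.* Run the chain in stationarity, with $t\in\mathbb Z$. Let $\mathcal F_t$ be the past before $X_t$ is drawn. We first take $\varepsilon>0$.

**Exact recursions.** Put $H_t=H(f_t)\in[-1,1]$. On $\mathcal A$, put $a_t=e^{(f_t-f_t(o))/\varepsilon}$ and $b_t=e^{(g_t-g_t(o))/\varepsilon}$. Let $N_t,N_t'$ count the copies of $z$ in $X_t,Y_t$, and let
$$M_t=\sum_{x\in X_t\cap\mathcal A}a_t(x),\qquad M_t'=\sum_{y\in Y_t\cap\mathcal A}b_t(y),\qquad U(r)=e^{(1+r)/\varepsilon}.$$
Expanding (1), we find on $\mathcal S$ that
$$\frac1{b_t}=1+\frac1{\gamma P_t}\sum_{x\in X_t\cap\mathcal S}K(x,\cdot)a_t(x),\qquad\frac1{a_{t+1}}=1+\frac1{\gamma Q_t}\sum_{y\in Y_t\cap\mathcal S}K(\cdot,y)b_t(y),\tag{12}$$
where $P_t=M_t+N_t/U(H_t)$ and $Q_t\ge M_t'$. In particular $a_t,b_t\le1$ and $P_t\le n$. The height evolves by
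$$H_{t+1}=\Psi\big(\Psi(H_t+\varepsilon\xi_t)+\varepsilon\xi_t'\big),\qquad\xi_t=\log\frac{M_t}{N_t},\quad\xi_t'=\log\frac{N_t'}{M_t'},$$
where $\Psi(r)=\varepsilon\log\frac{e^{r/\varepsilon}+\gamma}{1+\gamma e^{r/\varepsilon}}$ and $\Psi(\pm\infty)=\pm1$.

The map $\Psi$ is increasing and $1$-Lipschitz. It satisfies $|\Psi(r)-r|\le\varepsilon$ on $[-1,1]$, and $\Psi(r)\ge\min(r,\frac12)-\varepsilon/n^2$ everywhere. Let $\mathcal C$ be the event that $o\notin X_2$ or $z\notin Y_2$. Off $\mathcal C$ we have $\xi_2,\xi_2'\ge-\log n$, so
$$H_3\ge\min\big(H_2+\varepsilon(\xi_2+\xi_2'-2/n^2),\,0\big).\tag{13}$$

**Typical steps.** Let $\eta>0$ be a small constant, chosen below, and $\kappa_0=\eta/4$. Call a step *good* if both of its batches contain each of $o$ and $z$ at least $(1-\eta)n/2$ times. By Hoeffding's inequality, a step is bad with probability at most $4e^{-\eta^2n/8}$. In a good step, $M_t,N_t,M_t',N_t'$ all lie within $\eta n/2$ of $n/2$, and $|H_{t+1}-H_t|=O(\varepsilon)$.

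We have $U\circ\Psi=(U+1)/(1+\gamma^2U)$, and $e^{\xi_t},e^{\xi'_t}\ge1-2\eta$ in a good step. For large $n$, each good half-step therefore sends $U$ to at least $\min(U,\frac1{8\eta})+\frac12$.

Let $m=\lceil1/\eta\rceil$, and suppose that steps $-m,\dots,2$ are good. For $t=0,1,2$ we get $U(H_t)\ge\frac1{8\eta}$, so $P_t\le e^{9\eta}n/2$. Also $Q_t\ge e^{-9\eta}n/2$. Starting from $b_0\le1$, four comparisons of (12) with (10) give
$$b_2\le e^{36\eta}\,\bar b_2.\tag{14}$$

Let $\zeta=\xi_2+\xi_2'-2/n^2$ if step $2$ is good, and $\zeta=-3\log n$ otherwise. Given $\mathcal F_2$, each of $2M_2/n$, $2N_2/n$, $2M_2'/n$, $2N_2'/n$ has mean squared distance $O(\kappa^2+1/n)$ from $1$. Linearizing the logarithms gives $\mathbb E\zeta^2=O(\kappa)$ and
$$\mathbb E[\zeta\mid\mathcal F_2]=2\kappa\Big(\mathbb E[\langle1-b_2,\sigma\rangle\mid\mathcal F_2]-\lambda\langle1-a_2,\sigma\rangle-2\theta\Big)+O(\kappa^2+1/n),$$
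with universal constants once $n$ is large. In particular $\mathbb E[\zeta\mid\mathcal F_2]=O(\kappa)$.

The function $\bar b_2$ is independent of $\mathcal F_{-m}$. So (11) and (14) give
$$\mathbb E[\zeta\mid\mathcal F_{-m}]\ge2\theta\kappa-O(\eta\kappa+1/n)\ge\theta\kappa,$$
provided that $\eta$ is small enough and $n$ is large. This fixes $\eta$. Since $\mathbb E|H_2-H_{-m}|\to0$, conditioning on $\mathcal F_2$ and then on $\mathcal F_{-m}$ yields
$$\mathbb E[(H_2)_-\,\zeta]\ge\theta\kappa\,\mathbb E(H_2)_--o(\kappa).\tag{15}$$

**Rare steps.** When $\varepsilon$ is exponentially small, the event $\mathcal C$ matters. Its probability is at most $2(\frac12+\frac\kappa8)^n$. We offset it with the event $\mathcal J$ on which:

- step $1$ is good and $Y_1$ avoids $\mathcal S$;
- $X_2$ contains $o$ and a point of $\mathcal S$;
- $Y_2$ contains $z$ and avoids $o$.

Given the two avoidance conditions, the others hold with probability tending to one. Thus
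$$\mathbb P(\mathcal J)\sim\big[(1-\kappa)(\tfrac12+\kappa-\theta\kappa)\big]^n\ge(\tfrac12+\tfrac\kappa4)^n.$$
As $n\kappa\to\infty$, we get $\mathbb P(\mathcal C)=o(\mathbb P(\mathcal J))$.

On $\mathcal J$, (12) gives $a_2=1$ and then $b_2\le ne^{-1/(2\varepsilon)}$ on $\mathcal S$. Hence $\varepsilon(\xi_2+\xi_2')\ge\frac12-3\varepsilon\log n$, and (13) gives
$$H_3\ge\min(H_2+\tfrac13,\,0).\tag{16}$$

**Stationarity.** Let $V_t=(H_t)_-^2\le1$. We claim that
$$V_3\le\big((H_2)_--\varepsilon\zeta\big)^2+\mathbf 1_{\mathcal C}-\tfrac12V_2\mathbf 1_{\mathcal J}.\tag{17}$$
The events $\mathcal C$ and $\mathcal J$ are disjoint. On $\mathcal C$ the claim is trivial, and off $\mathcal C\cup\mathcal J$ it follows from (13). On $\mathcal J$, step $2$ is bad, so $\zeta<0$, and (16) gives $V_3\le\frac49V_2$.

The event $\mathcal J$ is independent of $H_1$, and on it $|H_2-H_1|=O(\varepsilon)$. So $\mathbb E[V_2\mathbf 1_{\mathcal J}]\ge\mathbb P(\mathcal J)(\mathbb EV_2-o(1))$. Take expectations in (17), using $\mathbb EV_3=\mathbb EV_2$, (15) and $(H_2)_-\ge V_2$:
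$$\big(2\theta\kappa\varepsilon+\tfrac12\mathbb P(\mathcal J)\big)\,\mathbb EV_2\le o\big(\kappa\varepsilon+\mathbb P(\mathcal J)\big).$$
Thus $\mathbb EV_2\to0$, and Lemma 3 concludes.

Finally let $\varepsilon=0$. For fixed batches, the transforms are continuous in $\varepsilon$. So the pathwise inequality (17) holds with $\varepsilon\zeta$ replaced by $0$, and $H_2=H_1$ on $\mathcal J$. Hence $\mathbb EV_2\le2\mathbb P(\mathcal C)/\mathbb P(\mathcal J)\to0$. ∎

### A.4 Proof of Proposition 2

The upper bound follows from Proposition 1, (3) and $\mathcal E(f_\infty)\le2$. For the lower bound we build hub problems, first for $\varepsilon>0$.

**Construction.** We choose large constants $B'$, $L$, $L'$, in this order. The set $\mathcal S$ is a union of $M$ segments of length $\ell$, at mutual distances at least $L'\ell$, and $\sigma$ is uniform on it.

- In the Lipschitz case, the segments lie in a ball of radius $\frac14$ in $\mathbb R^d$. We take $\ell=LB'^2\varepsilon$ and $c(x,y)=\min(|x-y|^2/\ell,\,|x-y|)$.
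- In the semiconcave case, they are geodesic segments in a cap of radius $\frac14$ of the unit sphere of $\mathbb R^{d+1}$. We take $\ell^2=2LB'^2\varepsilon$ and $c(x,y)=1-x\cdot y$.

In both cases there is room for $\asymp\varepsilon^{-k}$ segments. Choose $M\asymp\min(\varepsilon^{-k},n)$ so that $\kappa:=MB'/n\le\kappa_0$. Then $n\kappa\to\infty$, because $\varepsilon\to0$.

**Verification of (11).** Fix one segment, parametrize it by $[0,B']$, and delete all points of $X_1,X_2$ outside it. As $n\to\infty$, the batches on the segment converge to independent Poisson processes of intensities $\lambda$ and $1$. Moreover $n\gamma\to0$, and $K$ converges uniformly on the segment to $e^{-L(x-y)^2}$.

The points of $Y_0,Y_1$ on other segments add to each $1/\bar a_j(x)$ at most $\sum_y\max_xK(x,y)$, where $x$ ranges over the fixed segment. There are $O(i^d)$ segments within distance $iL'\ell$. The expectation of this sum therefore tends to $0$ as $L'\to\infty$, uniformly in $n$.

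With probability at least $1-2e^{-B'}$, both limiting processes $Y_0,Y_1$ are nonempty. On this event, (10) is continuous in all the perturbations above. Up to an arbitrarily small error, it thus suffices to treat (10) on $[0,B']$, with Poisson batches, kernel $e^{-L(x-y)^2}$ and no term $n\gamma/2$.

In that finite system, $-L^{-1}\log\bar b_2\to G_2$ as $L\to\infty$, with $G_2$ given by (6). So $\bar b_2(y)\to0$ whenever $G_2(y)>0$. For $y\in[B,B'-B]$, Lemma 2 and the monotonicity of (6) give $\mathbb P(G_2(y)>0)\ge\lambda+4\theta$. Up to an arbitrarily small error, the left side of (11) is therefore at least
$$(1-2B/B')(\lambda+4\theta)-2e^{-B'}.$$
This exceeds $\lambda+3\theta$ for large $B'$.

**Conclusion.** Lemma 4 applies along every admissible sequence $\varepsilon_n$. Hence, for all large $n$ and uniformly in $\varepsilon$,
$$\mathbb E\,\mathcal E(f_\infty)\ge\theta\kappa/10\asymp\min\big(1,1/(n\varepsilon^k)\big).$$
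For $\varepsilon=0$, condition (11) is not needed, so we take $\kappa=\kappa_0$ and let $\mathcal S$ be a single point.

It remains to check the assumptions. In the Lipschitz case, $c$ is $2$-Lipschitz. In the semiconcave case, project the cap orthogonally onto $\mathbb R^d$, where $c$ is smooth with bounded derivatives. In both cases, place $o$ and $z$ in the unit ball, at distance at least $\frac14$ from $\mathcal S$ and from each other. Dividing $C$ and $\varepsilon$ by a constant then gives Assumptions 1 and 2. ∎

### A.5 Proof of Proposition 3

Let $\varphi(x)=\frac12|x|^2$ on $\mathcal A$ and $\varphi(z)=0$. Subtracting $\varphi(x)+\varphi(y)$ from the cost gives a hub problem with $c(x,y)=1-x\cdot y\le1-\cos1<\frac12$. Take $\kappa=\kappa_0$. We verify (11) when $\varepsilon>0$.

Fix an interior point $y$ of the arc. Delete the points of $X_1,X_2$ at arc distance more than $B/(n\kappa)$ from $y$. Each sum in (10) has at most $n$ terms, and $K=(1-o(1))e^{-c/\varepsilon}$ uniformly. So, when $Y_0$ and $Y_1$ meet the arc, $-\varepsilon\log\bar b_2(y)$ is within $O(\varepsilon\log n)$ of the value $G_2(y)$ given by (6) with $c$ in place of the squared distance.

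Center at $y$, multiply arc lengths by $n\kappa$, and multiply costs by $2(n\kappa)^2$. The error term vanishes, since $\varepsilon n^2\log n\to0$. The cost converges locally uniformly to the squared distance, and the batches converge to the Poisson processes of Lemma 2. Only finitely many points of $X_1,X_2$ remain, and the infima in (6) at these points are attained in a window whose size is tight. The rescaled value $G_2(y)$ therefore converges in law to the variable $G_2(0)$ of Lemma 2.

As $\varepsilon n^2\to0$, it follows that $\liminf\mathbb E[1-\bar b_2(y)]\ge\lambda+4\theta$. Fatou's lemma in $y$ gives (11).

By Lemma 4, with probability tending to one, $\mathcal E(f_\infty)\ge\theta\kappa/5$ and $H(f_\infty)\ge-\frac14$. By Lemma 3, $H(f^\star)\le-\frac12$. Hence $\|f_\infty-f^\star\|_{\rm var}\ge\frac14$. ∎

### A.6 Proof of Proposition 4

(i) Let $\hat{\mathcal W}$ be the empirical OT cost and $w=L(W_1(\alpha,\hat\alpha)+W_1(\beta,\hat\beta))$. Transforms are $L$-Lipschitz. Replacing one marginal at a time in the dual problem therefore gives $\hat{\mathcal W}\ge\mathcal W-w$.

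For $\varepsilon>0$ we have $\langle e^{(\hat g-T_\alpha\hat f)/\varepsilon},\hat\beta\rangle=1$, so Jensen's inequality gives $\langle T_\alpha\hat f,\hat\beta\rangle\ge\langle\hat g,\hat\beta\rangle$. For $\varepsilon=0$, $T_\alpha\hat f\ge\hat g$ holds pointwise on the batch. Thus $F(\hat f)\ge\hat{\mathcal W}-w\ge\mathcal W-2w$.

(ii) On $\{o,z\}$, take $C(x,y)=\mathbf 1_{x\ne y}$, $\alpha$ uniform and $\beta(o)=\frac12\pm\frac1{8\sqrt n}$. The proof of Lemma 3 applies, also with $o$ and $z$ exchanged. So $\mathcal E(f)\gtrsim n^{-1/2}$ for the sign $+$ if $H(f)\ge0$, and for the sign $-$ if $H(f)\le0$. By Pinsker's inequality, the two laws of the batches are at total variation distance at most $\frac12$. Any estimator therefore makes this error with probability at least $\frac14$ for one of the two signs. ∎
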